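# ALMOST ALL EFFICIENT EXTREME POINTS SURVIVE INTERVAL COEFFICIENTS AFTER A SMALL PERTURBATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear multiple objective program with interval criteria, a point is necessarily efficient if it is efficient for every choice of coefficients in the intervals. Such points may fail to exist, they may form a disconnected set, and recognizing one is co-NP-hard. We show that these difficulties are exceptional for narrow intervals.

Take any bounded polyhedron and any number of criteria, and perturb the right-hand side and the criteria at random. Let the intervals be narrower than the perturbations by a suitable factor, polynomial in the dimensions and in the ratio of the diameter to the right-hand side perturbation. Then, with high probability, almost every extreme point that is efficient for *some* coefficients in the intervals is efficient for *all* of them, and one linear program proves it. No conditioning of the constraint matrix is assumed. For bounded data and a smaller, still inverse polynomial, width, almost all of these points lie in one connected component of the solution set. For zero-one programs only the criteria need be perturbed, and under uniform perturbations the order of the admissible width is determined exactly.

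## 1. Introduction

The linear multiple objective problem with interval coefficients, introduced by Bitran [5], is

$$(P):\qquad \mathrm{Max}\{C'x : x\in F,\ C'\in\Phi\}.$$

Here $\Phi$ consists of the $p$ by $n$ matrices between $C-\Delta$ and $C+\Delta$, and

$$F=F(b)=\{x\in W: a_jx\le b_j,\ j=1,\dots,m\},$$

where $W$ is an affine subspace of $R^n$ of dimension $d\ge1$. The standard form is included: its equations define $W$, and its sign restrictions are the inequalities. We assume that $F(b)$ is bounded for every $b$.

A point $x\in F$ is *efficient* for $C'$ if no $y\in F$ has $C'y\ge C'x$ and $C'y\ne C'x$. In the terminology of [12], it is *possibly efficient* if this holds for some $C'\in\Phi$, and *necessarily efficient* if it holds for all $C'\in\Phi$. The solution set $EF$ of (P) is the set of necessarily efficient points. These are also called highly robust efficient [7]. A survey is given in [17].

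The worst-case theory of (P) is discouraging. Bitran showed that $EF$ can be empty or disconnected. He tested an extreme point by an implicit enumeration, and Hladík [11] proved this test co-NP-hard even at non-degenerate extreme points. Bitran closed by asking for an easily checked existence condition, for a treatment of dependent coefficients, and for zero-one versions. Behind these questions lies a more basic one. When point estimates are replaced by intervals, how much of the efficient set is left?

We answer this question for narrow intervals in the setting of smoothed analysis [18], in which arbitrary data receive a small random perturbation. Suppose, for instance, that the $a_j$ have Euclidean length at most one, and that the entries of $b$ and $C$ receive independent normal errors with standard deviations $\sigma_b$ and $\sigma_c$. Let all intervals have half-width $\varepsilon$. Theorem 4.2 shows that, for every $R>0$, the expected share of possibly efficient extreme points that are not necessarily efficient is at most

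$$3m^2\left(\frac{d\sqrt p\;R\,\varepsilon}{\sigma_b\sigma_c}\right)^{1/2}+\Pr(\operatorname{diam}F>R).\tag{1.1}$$

The same bound applies to the share at which Bitran's enumeration has to branch at all. Theorem 5.3 adds that, for bounded data and narrower intervals, one component of $EF$ contains almost all possibly efficient extreme points. Independence of the errors is not required in either theorem.

For a single criterion over zero-one vectors, stability of the optimum is the subject of the isolation lemma [16], of the winner gap of Beier and Vöcking [3], and of recent work of Friedlander [10]. The smoothed number of efficient zero-one points is bounded in [15] and [6] by polynomials whose degree grows with $p$. When $p$ is not fixed there may be exponentially many efficient points, so adding up individual failure probabilities does not give (1.1).

In linear programming, Kelner and Spielman [14] perturb the right-hand side to lengthen edges. Bach and Huiberts [2] and Bach, Black, Huiberts and Kafer [1] use perturbations to obtain large slacks and multipliers along one parametric path. We borrow these two kinds of margin, but two further steps are needed.

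First, we must bound the expected *ratio* of two possibly exponential counts, which a comparison of their expectations does not do. Proposition 2.2 does this. It is related in spirit to Kane's sensitivity bound for unions of coordinatewise monotone sets [13].

Second, a large reduced cost gives no protection when the basis is badly conditioned. Proposition 4.1 shows that conditioning matters only along possibly efficient edges, and these can be counted against their own endpoints.

Section 2 gives the certificate, the model of random data and the counting inequality. Section 3 treats zero-one and totally unimodular problems. The general case is proved in section 4 and connectedness in section 5. Section 6 shows that neither perturbation can be omitted.

Vector inequalities are componentwise. The vector $e$ is a column of ones and $e^j$ is a unit vector. The $a_j$ are rows, scaled so that $\|a_j\|_2\le1$. Thus $ea_j$ is the matrix with all rows equal to $a_j$. We write $\Lambda$ for the set of positive row vectors $\lambda\in R^p$ with $\lambda e=1$, and $\Phi_\varepsilon(C)$ for $\Phi$ when all entries of $\Delta$ equal $\varepsilon$. Diameters are measured in $\|\cdot\|_1$. Total variation distance is denoted by TV.

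The *share* of $S$ outside $S'$ is $|S\setminus S'|/|S|$, and is zero if $S$ is empty. With $H(k)=1+\frac12+\dots+\frac1k$ and $H(0)=0$, we have $H(2^{m-1})\le m$ and

$$1-\frac kN\ \le\ H(N)-H(k)\ \le\ \Big(1-\frac kN\Big)H(N)\qquad(0\le k\le N,\ N\ge1).\tag{1.2}$$

## 2. Properties of (P)

Let $W_0$ be the linear space parallel to $W$. A *basis* is a set $B$ of $d$ indices whose rows are linearly independent on $W_0$. It determines the point $x^B\in W$ with $a_jx^B=b_j$ for $j\in B$, and it is *feasible* if $x^B\in F$. It also determines directions $r^j\in W_0$, $j\in B$, by

$$a_jr^j=-1,\qquad a_kr^j=0\quad(k\in B,\ k\ne j).$$

These do not depend on $b$ or $C$. Evaluation at each $r^j$ shows that every row vector $v$ satisfies

$$v=\sum_{j\in B}(-vr^j)\,a_j\quad\text{on }W_0.\tag{2.1}$$

Call $b$ *regular* if the rows that are tight at any point of $W$ are linearly independent on $W_0$. For regular $b$ the following standard facts hold.

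- Extreme points correspond one to one to feasible bases. We identify the two.
- A feasible $x^B$ maximizes $vx$ over $F$ if and only if $vr^j\le0$ for all $j\in B$. It is the only maximizer if and only if all these inequalities are strict.
- If $|I|=d-1$, the face $F_I=\{x\in F:a_kx=b_k,\ k\in I\}$ is empty or is an edge with two endpoints. Every extreme point lies on $d$ edges.

We also use the classical fact that $x$ is efficient for $C'$ if and only if it maximizes $\lambda C'x$ for some $\lambda\in\Lambda$ [8].

Call an extreme point *certified* if there is one $\lambda\in\Lambda$ such that it is the only maximizer of $\lambda C'x$ for every $C'\in\Phi$.

**Proposition 2.1:** A certified extreme point is in $EF$. For regular $b$, a feasible basis $B$ is certified if and only if the linear system

$$\lambda\,(Cr^j+\Delta|r^j|)\le-1\quad(j\in B),\qquad \lambda_i\ge1\quad(i=1,\dots,p)\tag{2.2}$$

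has a solution.

Proof: The first statement follows from the classical fact just quoted. For $\lambda>0$, the maximum of $\lambda C'r^j$ over $\Phi$ is $\lambda(Cr^j+\Delta|r^j|)$. Certification means that these maxima are all negative for some $\lambda>0$. Scaling $\lambda$ gives (2.2). ∎

This sufficient condition is essentially Bitran's. Up to sign, the vectors $Cr^j+\Delta|r^j|$ are the columns of the first linear program of his enumeration. When (2.2) is solvable, that program has value zero and the enumeration stops.

The random pair $(b,C)$ is called *$(\beta,\gamma)$-smooth* if, for all $j$ and all $t>0$,

$$\mathrm{TV}\big[(b,C),(b+te^j,C)\big]\le\beta t,\qquad \mathrm{TV}\big[(b,C),(b,C+t\,ea_j)\big]\le\gamma t.\tag{2.3}$$

The following perturbations of arbitrary data are examples.

a) Independent normal errors give $\beta=1/\sigma_b$ and $\gamma=\sqrt p/\sigma_c$. So do dependent, jointly normal errors whose covariance matrix is at least as large in the semidefinite order.

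b) Independent errors, uniform on intervals of lengths $\sigma_b$ and $\sigma_c$, give $\beta=1/\sigma_b$ and $\gamma=p\sqrt n/\sigma_c$.

c) If in a) one and the same error vector is added to every criterion, then $\gamma=1/\sigma_c$, whatever the number of criteria.

For smooth data, $b$ is regular with probability one. Indeed, the other values of $b$ lie in finitely many hyperplanes. For such a hyperplane $\Pi$, choose $e^j$ not parallel to it. The sets $\Pi+te^j$ are disjoint, so all but countably many have probability zero. Then (2.3) gives $\Pr(b\in\Pi)\le\beta t$ for arbitrarily small $t$.

The next proposition is the only counting tool of the paper. In each application the sets $Q_x$ are semialgebraic, hence Borel.

**Proposition 2.2:** Let $Z$ be a random vector, and let $v^1,\dots,v^q$ satisfy $\mathrm{TV}[Z,Z+v^j]\le\kappa_j$. For each $x$ in a fixed set of $N$ objects, let $T(x)\subseteq\{1,\dots,q\}$ and let $Q_x$ be a Borel set with

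$$Q_x+v^j\subseteq Q_x\quad\text{for all }j\in T(x).$$

Put

$$S=\{x:Z\in Q_x\},\qquad S'=\Big\{x: Z-\sum_{j\in T(x)}v^j\in Q_x\Big\}.$$

Then $S'\subseteq S$, and the expected share of $S$ outside $S'$ is at most $H(N)\sum_j\kappa_j$.

Proof: Let $v_k(x)$ be the sum of the $v^j$ with $j\in T(x)$ and $j\le k$, and let $S_k=\{x:Z-v_k(x)\in Q_x\}$. Then $S=S_0\supseteq S_1\supseteq\dots\supseteq S_q=S'$.

Fix $k$. Among the objects with $z-v_{k-1}(x)\in Q_x$, let $g(z)$ count those with $k\in T(x)$ and let $f(z)$ count the others. Then

$$|S_{k-1}|=f(Z)+g(Z),\qquad |S_k|=f(Z)+g(Z-v^k),\qquad g(Z-v^k)\le g(Z).$$

The increments of $H$ decrease, so

$$H(|S_{k-1}|)-H(|S_k|)\le H(g(Z))-H(g(Z-v^k)).$$

The function $H\circ g$ is not random and takes values in $[0,H(N)]$. The right side therefore has expectation at most $\kappa_kH(N)$. Sum over $k$ and apply the first inequality in (1.2). ∎

Nothing is assumed about $Q_x$ in the directions outside $T(x)$. This is what allows the proposition to be applied to the bases of an arbitrary polyhedron.

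## 3. Zero-One and Totally Unimodular Problems

In this section the feasible set is fixed and only $C$ is random. We use the following consequence of the definition of efficiency:

(3.1) If $x$ is efficient for $D$, and $D'(y-x)\le D(y-x)$ for all feasible $y$, then $x$ is efficient for $D'$.

Let $\Delta^j$ be the matrix that agrees with $\Delta$ in column $j$ and is zero elsewhere.

**Proposition 3.1:** Let the feasible set be an arbitrary $X\subseteq\{0,1\}^n$, or its convex hull. Among the possibly efficient points of $X$, the expected share that is not necessarily efficient is at most

$$2(n+1)\sum_{j=1}^n\mathrm{TV}[C,C+2\Delta^j].$$

Proof: For $x\in X$ put $s_j=2x_j-1$ and $C^\pm=C\pm\sum_js_j\Delta^j$. Both matrices are in $\Phi$. Since $s_j(y_j-x_j)\le0$ for feasible $y$, every $C'\in\Phi$ satisfies

$$C^+(y-x)\le C'(y-x)\le C^-(y-x).$$

By (3.1), $x$ is possibly efficient exactly when it is efficient for $C^+$, and necessarily efficient exactly when it is efficient for $C^-$.

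Apply Proposition 2.2 to $Z=C$ and the $2n$ vectors $\pm2\Delta^j$. Let $T(x)$ select the vectors $2s_j\Delta^j$, and let $Q_x$ be the set of $C$ such that $x$ is efficient for $C^+$. The hypothesis on $Q_x$ holds by (3.1). The sets $S$ and $S'$ are the possibly and the necessarily efficient points, and $H(2^n)\le n+1$. ∎

Suppose that each $c_{ij}$ is independently uniform on an interval of length $\sigma_{ij}\ge0$, and that $\Delta_{ij}=\alpha\sigma_{ij}$. The bound is then at most $4\alpha pn(n+1)$. This order cannot be improved.

**Proposition 3.2:** For each $p\ge2$ and arbitrarily large $n$ there is a zero-one problem of this kind with $\alpha\le64/(pn^2)$ and expected share at least $1/16$.

Proof: Take a large integer $r\ge p$ and put $q=(p-1)r$, $h=1/(rq)$ and $\alpha=2h$. There are $n=3r+p-1\le4r$ variables, so $\alpha\le64/(pn^2)$. Their coefficients are as follows, where the $u_{ij}$ are independent and uniform on $[0,1]$ and all other entries are exact.

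| Variable | Criterion $i<p$ | Criterion $p$ |
|---|---|---|
| $w_j$, $1\le j\le r$ | $-u_{ij}$ | $0$ |
| $s_l$, $1\le l<p$ | $0$ if $i=l$, otherwise $2^r$ | $2^r$ |
| each of $r$ counters | $-h$ | $0$ |
| digit $l$, $0\le l<r$ | $-h2^{l-r}$ | $2^l$ |

The set $X$ contains the $q$ points $y^{ij}$ in which only $s_i$ and $w_j$ equal one. For each integer $1\le v<2^r$, having $k$ binary digits, it also contains the point $x^v$ whose digits spell $v$, whose first $k$ counters equal one, and whose other variables are zero.

The criteria at $x^v$ are $(-\theta_v,\dots,-\theta_v,v)$, where $\theta_v=h(k+v2^{-r})$ increases strictly with $v$. So no $x^v$ dominates another. The point $y^{ij}$ dominates $x^v$ exactly when $u_{ij}\le\theta_v$. With $\mu=\min u_{ij}$, it follows that $x^v$ is possibly efficient if and only if $\theta_v<\mu+2h$, and necessarily efficient if and only if $\theta_v<\mu-2h$.

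The event $1/(2q)\le\mu\le1/q$ has probability $(1-\frac1{2q})^q-(1-\frac1q)^q>\frac18$. On this event $\ell=\lfloor\mu/h\rfloor$ lies between $r/2-1$ and $r$. At least $2^\ell-1$ points are then possibly efficient, and at most $2^{\ell-2}+q$ are necessarily efficient. Since $q\le r^2$, the share is at least $1/2$ for large $r$. ∎

We return to the polyhedron $F$. Let $\chi$ be the largest value of $\|r^j\|_1$ over all bases. If $W$ is defined by totally unimodular equations and the inequalities are bounds on the variables, the $r^j$ have entries $0,\pm1$, and $\chi\le n$. This covers transportation and network flow problems with arbitrary real capacities.

**Proposition 3.3:** Let $b$ be fixed, let $C$ satisfy the second condition in (2.3), and let $\Phi=\Phi_\varepsilon(C)$. The expected share of possibly efficient extreme points outside $EF$ is at most $2m^2\gamma\chi\varepsilon$.

Proof: For each extreme point $x$ choose a basis $T(x)$ that determines it. Let $v^j=2\varepsilon\chi\,ea_j$, and let $Q_x$ be the set of $C$ for which $x$ is possibly efficient. By (3.1), Proposition 2.2 applies, with $N\le2^{m-1}$.

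If $x\in S'$, then $x$ is efficient for $D=C'-\sum_{j\in T(x)}v^j$ for some $C'\in\Phi$. For $y\in F$ we have $y-x=\sum_{j\in T(x)}a_j(x-y)\,r^j$, with nonnegative coefficients. Hence every $C''\in\Phi$ satisfies

$$C''(y-x)\le C'(y-x)+2\varepsilon\|y-x\|_1\,e\le D(y-x).$$

By (3.1), $x\in EF$. ∎

## 4. The General Linear Case

In general $\chi$ can be arbitrarily large. We now remove it by letting $b$ be random as well.

Let $\Phi=\Phi_\varepsilon(C)$ with $\varepsilon>0$. Denote by $PE_\varepsilon$ the set of possibly efficient extreme points, and by $\rho_\varepsilon$ the share of $PE_\varepsilon$ that is not certified. Replacing $\Phi$ by a smaller interval matrix can only decrease this share, so unequal widths are covered.

Call an edge $F_I$ *active* if, for some $\lambda\in\Lambda$ and $C'\in\Phi$, the row $\lambda C'$ agrees on $W_0$ with a nonnegative combination of the $a_k$, $k\in I$. Such an edge maximizes $\lambda C'x$, so both its endpoints are in $PE_\varepsilon$.

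Call the edge *$s$-thick* if it contains a point $y$ with $a_ly\le b_l-s$ for every $l\notin I$.

Finally, say that a feasible basis $B$ has *margin $\theta$* if, for some $\lambda\in\Lambda$ and $C'\in\Phi$,

$$\lambda C'r^j\le-\theta\quad\text{for all }j\in B.\tag{4.1}$$

**Proposition 4.1:** Let $b$ be regular and $\operatorname{diam}F\le R$. Let $\theta,s>0$ satisfy $\theta s>2\varepsilon R$. If $B$ has margin $\theta$ and every active edge at $x^B$ is $s$-thick, then $x^B$ is certified.

Proof: Take $\lambda$ and $C'$ from (4.1), and suppose that $\lambda$ does not certify $x^B$. Then $\max_k\lambda C''r^k\ge0$ for some $C''\in\Phi$. By continuity, the segment from $C'$ to $C''$ contains a matrix $C^*$ with

$$\max_{k\in B}\lambda C^*r^k=0.$$

Let $j$ attain this maximum. By (2.1), $\lambda C^*$ agrees on $W_0$ with a nonnegative combination of the $a_k$, $k\in I=B\setminus\{j\}$. So $F_I$ is active, and hence $s$-thick.

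The points of $F_I$ have the form $x^B+\tau r^j$, where $\tau$ is the slack of constraint $j$. One of them has $\tau\ge s$, and therefore $\|r^j\|_1\le R/s$. The entries of $\lambda(C^*-C')$ are at most $2\varepsilon$ in absolute value. Thus

$$\theta\le\lambda(C^*-C')r^j\le2\varepsilon R/s<\theta,$$

a contradiction. ∎

**Theorem 4.2:** Let $(b,C)$ be $(\beta,\gamma)$-smooth. For every $p$ and all $\varepsilon,R>0$,

$$\mathrm E\big[\rho_\varepsilon\cdot 1\{\operatorname{diam}F\le R\}\big]\ \le\ 3m^2\sqrt{d\,\beta\gamma\,R\,\varepsilon}.$$

Proof: Fix $\theta,s>0$ with $\theta s=\frac94\varepsilon R$. We apply Proposition 2.2 twice to $Z=(b,C)$. Each time the objects are subsets of $\{1,\dots,m\}$ of a single cardinality. So $N\le2^{m-1}$ and $H(N)\le m$.

*Extreme points.* Let the objects be the bases, with $T(B)=B$ and $v^j=(0,\theta\,ea_j)$. Let $Q_B$ be the set of $(b,C)$ such that $B$ is feasible and

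$$\lambda C'r^k\le0\ \ (k\in B)\quad\text{for some }\lambda\in\Lambda,\ C'\in\Phi_\varepsilon(C).$$

For $j\in B$, adding $\theta\,ea_j$ to $C'$ lowers $\lambda C'r^j$ by $\theta$ and leaves the other $\lambda C'r^k$ unchanged. Hence $Q_B+v^j\subseteq Q_B$. For regular $b$ the set $S$ is $PE_\varepsilon$, and $S'$ is the set of bases with margin $\theta$. The share $\rho'$ of $PE_\varepsilon$ without margin $\theta$ therefore satisfies

$$\mathrm E\rho'\le m^2\gamma\theta.$$

*Edges.* Let the objects be the sets $I$ of $d-1$ indices. Let $T(I)$ be the complement of $I$, and let $v^j=(se^j,0)$. Let $Q_I$ be the set of $(b,C)$ such that $F_I$ is nonempty and $I$ satisfies the condition defining an active edge.

That condition does not involve $b$, and raising $b_j$ for $j\notin I$ can only enlarge $F_I$. Hence $Q_I+v^j\subseteq Q_I$ for $j\in T(I)$. For regular $b$ the set $S$ consists of the active edges, and $S'$ of those that are $s$-thick. The share $\rho''$ of active edges that are not $s$-thick therefore satisfies

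$$\mathrm E\rho''\le m^2\beta s.$$

*Combining the counts.* An active edge has both endpoints in $PE_\varepsilon$, and an extreme point lies on $d$ edges. So there are at most $d|PE_\varepsilon|/2$ active edges. Those that are not $s$-thick have at most $d\rho''|PE_\varepsilon|$ endpoints in all.

By Proposition 4.1, $\rho_\varepsilon\le\rho'+d\rho''$ whenever $b$ is regular and $\operatorname{diam}F\le R$. The expectation in the theorem is thus at most $m^2(\gamma\theta+d\beta s)$. Choose $\theta$ and $s$ so that $\gamma\theta=d\beta s$. Both terms then equal $\frac32\sqrt{d\beta\gamma R\varepsilon}$. ∎

Example a) of section 2 now gives (1.1). In example c) the bound does not depend on $p$. The theorem justifies the following procedure.

**Algorithm**

Step 1: List the efficient extreme points for the single matrix $C$, for instance by the method of [8].

Step 2: Keep those for which (2.2) has a solution.

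**Corollary 4.3:** Let $(b,C)$ be $(\beta,\gamma)$-smooth, let $0<\eta,\delta<1$, and let

$$\varepsilon\le\frac{\eta^2\delta^2}{9m^4d\,\beta\gamma R}.$$

With probability at least $1-\delta-\Pr(\operatorname{diam}F>R)$, the algorithm returns a subset of $EF$ containing all but a share $\eta$ of $PE_\varepsilon$. On this event $EF$ is nonempty if $F$ is. Moreover, simultaneously for every $C'\in\Phi$, the output contains all but a share $\eta$ of the extreme points efficient for $C'$.

Proof: By Proposition 2.1 the output is the set of certified extreme points. Markov's inequality and Theorem 4.2 give the first statement. For each $C'\in\Phi$, the set of efficient extreme points contains the output and is contained in $PE_\varepsilon$. It is nonempty when $F$ is. ∎

## 5. Connectedness

Deleting a small share of the nodes of a connected graph can leave only small components. Theorem 4.2 therefore does not by itself say that $EF$ is nearly connected. We prove this by joining pairs of extreme points through auxiliary problems with two criteria.

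Let $G$ be the event that $\operatorname{diam}F\le1$ and all $|c_{ij}|\le1$. Other bounds $R$ and $\Gamma$ reduce to these by scaling, which replaces $\beta,\gamma,\varepsilon$ by $\beta R,\gamma\Gamma,\varepsilon/\Gamma$.

**Proposition 5.1:** Let $p=2$, let $(b,C)$ be $(\beta,\gamma)$-smooth, and let $0<\varepsilon\le1$. Outside an event of probability at most $18m^2\sqrt{d\beta\gamma}\,\varepsilon^{1/6}$, the event $G$ implies that all points of $PE_\varepsilon$ lie on one path of edges contained in $EF$.

Proof: Put $\alpha=3m^2\sqrt{d\beta\gamma}$ and $\omega=\varepsilon^{1/3}\ge\varepsilon$. By Theorem 4.2 and Markov's inequality,

$$\Pr(G,\ \rho_\omega>\tfrac12)\le2\alpha\varepsilon^{1/6},\qquad \Pr(G,\ \rho_\varepsilon\ge\tfrac\omega4)\le4\alpha\varepsilon^{1/6}.$$

Assume that $G$ holds, that $b$ is regular, and that neither of these events occurs.

Let $x\ne y$ be certified at half-width $\omega$ by $\lambda$ and $\lambda'$. Both $\lambda C(x-y)$ and $\lambda'C(y-x)$ exceed $\omega\|x-y\|_1$. Their sum is at most $2|\lambda_1-\lambda_1'|\,\|x-y\|_1$, so $|\lambda_1-\lambda'_1|>\omega$. Hence at most $2/\omega$ points are certified at half-width $\omega$, and

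$$|PE_\varepsilon|\le|PE_\omega|\le4/\omega.$$

It follows that $\rho_\varepsilon|PE_\varepsilon|<1$. Thus every point of $PE_\varepsilon$ is certified at half-width $\varepsilon$.

Consequently each $C'\in\Phi_\varepsilon(C)$ maps $PE_\varepsilon$ one to one onto the nondominated extreme points of the polygon $C'F$. These have distinct first coordinates. Since $\Phi_\varepsilon(C)$ is connected, the order $x^1,\dots,x^k$ of $PE_\varepsilon$ by the first criterion is the same for every $C'$.

Consecutive nondominated extreme points of a polygon are joined by a nondominated side. The inverse image of that side is an efficient face of $F$ whose only extreme points are $x^l$ and $x^{l+1}$. So $[x^l,x^{l+1}]$ is an edge that is efficient for every $C'$. ∎

For the rest of this section $p$ is arbitrary, $(b,C)$ is $(\beta,\gamma)$-smooth, and $G$ has probability one. Put $M=\max\{m,\beta,\gamma\}$. Boundedness of $F$ gives $M\ge2$.

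For $0<t\le1$, call a basis *$t$-stable* if it is certified at half-width $t^2$ and remains feasible for every right-hand side $b+u$ with $\|u\|_\infty\le t^4/2$. The next result shows that the right-hand side may also be given by intervals.

**Proposition 5.2:** The expected share of $PE_{t^2}$ that is not $t$-stable is at most $5M^4t$.

Proof: We discard three kinds of exceptions.

First, the bases that are not certified have expected share at most $3m^2\sqrt{d\beta\gamma}\,t$, by Theorem 4.2.

Second, apply Proposition 2.2 with the sets $Q_B$ of that theorem for $\varepsilon=t^2$, but with $T(B)$ the complement of $B$ and $v^j=(te^j,0)$. Raising $b_j$ for $j\notin B$ preserves $Q_B$. So the bases at which some constraint outside $B$ has slack less than $t$ have expected share at most $m^2\beta t$.

Third, by (2.3),

$$\Pr(F(b)\ne\emptyset)-\Pr(F(b-te)\ne\emptyset)\le m\beta t.$$

Except with this probability, a nonempty $F$ contains a point $z$ with all slacks at least $t$.

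The three bounds add up to at most $5M^4t$. Let $B$ be a remaining basis, certified by $\lambda$, and put $\pi_j=-\lambda Cr^j$. Certification gives $\pi_j>t^2\|r^j\|_1$. By $G$ and (2.1),

$$1\ge\lambda C(x^B-z)=\sum_{j\in B}\pi_j(b_j-a_jz)\ge t^3\sum_{j\in B}\|r^j\|_1.$$

Replacing $b$ by $b+u$ moves $x^B$ by $-\sum_{j\in B}u_jr^j$, which has $\ell_1$ norm at most $t/2$. Each slack outside $B$ thus changes by at most $t/2+t^4/2\le t$, and $B$ remains feasible. ∎

Consider the graph formed by the extreme points and edges of $F$ that are contained in $EF$. Let $\rho^*_\varepsilon$ be the share of $PE_\varepsilon$ outside a largest component of this graph.

**Theorem 5.3:** Let $(b,C)$ be $(\beta,\gamma)$-smooth, with $\operatorname{diam}F\le1$ and all $|c_{ij}|\le1$ almost surely. For every $p$ and $0<\varepsilon\le1$,

$$\mathrm E\rho^*_\varepsilon\le11\,M^5\varepsilon^{1/24}.$$

Proof: Put $t=\varepsilon^{1/24}$ and $Z=(b,C)$. The certifying weights depend on $Z$, so Proposition 5.1 cannot be applied to them directly. We therefore introduce a second, much smaller perturbation.

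Let $u_j$ be uniform on $[-t^4/2,t^4/2]$ and $w_j$ uniform on $[-t^2/(2m),t^2/(2m)]$, for $j=1,\dots,m$. Take these variables independent of each other and of $Z$. Define

$$\tilde Z=(\tilde b,\tilde C)=\Big(b+u,\ C+\sum_jw_j\,ea_j\Big).$$

By (2.3) and the triangle inequality, $\mathrm{TV}[Z,\tilde Z]\le M^2t$. We bound $\mathrm E\rho_\varepsilon^*(\tilde Z)$.

Let $S$ be the set of $t$-stable bases for $Z$. Let $P$ be the set $PE_{t^2}$ for $Z$, and let $\tilde P$ be the set $PE_\varepsilon$ for $\tilde Z$. Since $\tilde C\in\Phi_{t^2}(C)$, stability gives $S\subseteq P\cap\tilde P$.

Since $\varepsilon\le t^2$, the bound on total variation gives $\mathrm EH(|\tilde P|)\le \mathrm EH(|P|)+M^3t$. By both inequalities in (1.2) and by Proposition 5.2, the expected share of $\tilde P$ outside $S$ is at most

$$\mathrm E\big[H(|\tilde P|)-H(|S|)\big]\le M^3t+m\cdot5M^4t\le6M^5t.\tag{5.1}$$

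Now condition on $Z$, and suppose that $S$ is nonempty. For each $B\in S$ choose a certifying weight $\lambda^B$, say the first in a fixed list of the rational points of $\Lambda$. Let $B^0$ be the first basis in $S$. Given $B\in S$, let $D$ be the matrix with the two rows $\lambda^{B^0}\tilde C$ and $\lambda^B\tilde C$. It has three properties.

a) The points of $F(\tilde b)$ determined by $B^0$ and $B$ are efficient for $D$. Indeed, each is the only maximizer of one of its rows.

b) Conditionally on $Z$, the pair $(\tilde b,D)$ is $(t^{-4},mt^{-2})$-smooth. Indeed, the weights sum to one, so $D$ is a constant matrix plus $\sum_jw_j\,ea_j$.

c) A point that is necessarily efficient for $\Phi_\varepsilon(D)$ is necessarily efficient for $\Phi_\varepsilon(\tilde C)$. Indeed, the two positive weight vectors map any $C'\in\Phi_\varepsilon(\tilde C)$ to some $D'\in\Phi_\varepsilon(D)$, and domination under $C'$ implies domination under $D'$.

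If $\tilde Z$ satisfies $G$, then so does $(\tilde b,D)$. Consider the event that $\tilde Z$ satisfies $G$ while $B$ and $B^0$ do not lie in a common component of the graph for $\tilde Z$. By Proposition 5.1 and a)–c), its conditional probability is at most

$$18m^2\sqrt{dm}\;t^{-3}\varepsilon^{1/6}\le18M^3t.$$

Average this bound over $B\in S$, using $|S|\le|\tilde P|$. Add (5.1) and the probability, at most $M^2t$, that $\tilde Z$ violates $G$. This bounds $\mathrm E\rho^*_\varepsilon(\tilde Z)$. Passing from $\tilde Z$ back to $Z$ costs at most $M^2t$ more. Hence

$$\mathrm E\rho^*_\varepsilon(Z)\le(6M^5+18M^3+2M^2)\,t\le11M^5t.\qquad∎$$

## 6. Examples and Conclusions

Neither perturbation can be dropped from Theorem 4.2.

Suppose first that only $b$ is random. Take a rectangle with sides parallel to the axes and the single criterion $(1,0)$. Then $EF$ is empty for every $\varepsilon>0$.

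Suppose next that only $C$ is random. The regular $2^k$-gon inscribed in the unit circle is the projection, onto the first two coordinates, of a polytope with $O(k)$ facets and $O(k)$ variables [4], [9]. Shrink the other coordinates until they vary by at most $4^{-k}$ in $\ell_1$ norm. The diameter is then at most 4. Let $p=1$ and let $c$ be uniform on $[1,2]^n$, so that $\gamma=\sqrt n$.

Let $\varepsilon\le1$, suppose that $x\in EF$, and let bars denote the first two coordinates. The point $x$ stays optimal when $\bar c$ is moved by $\varepsilon$ in either perpendicular direction. Averaging the two resulting inequalities gives

$$\|\bar c\|_2\ \ge\ \bar c\,\bar x\ \ge\ \sqrt{\|\bar c\|_2^2+\varepsilon^2}\,\cos(\pi2^{-k})-2\cdot4^{-k}.$$

The square root is at most 3, so $\varepsilon^2/6\le17\cdot4^{-k}$. Thus $EF$ is empty, for every $c$, once $\varepsilon\ge11\cdot2^{-k}$.

### Conclusions and Topics for Further Research

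For smooth bounded data and intervals of suitable inverse polynomial width, problem (P) behaves almost like a problem with exact coefficients. Its solution set retains nearly all efficient extreme points, nearly all of them are recognized by one linear program each, and nearly all are connected to one another. This holds for any constraint matrix and any number of criteria, and it allows dependent coefficients.

The intervals must be narrow compared with the random variation of the data. The results say nothing about wide intervals, and Proposition 3.2 shows that a polynomial gap is unavoidable in the zero-one case. We do not claim that the exponents in Theorems 4.2 and 5.3 are best possible. It would be of interest to find the true orders, and in particular to decide whether $\sqrt\varepsilon$ in Theorem 4.2 can be replaced by $\varepsilon$. Mixed integer programs, which combine the settings of sections 3 and 4, also remain to be treated.
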